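\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SDP}{\operatorname{SDP}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{On rounding for approximate quantum error correction without entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ko{\ss}mann, Zeiss, Fawzi and Berta [arXiv:2507.12326] proved that an optimizer of the $n$-th level of the extendibility hierarchy for approximate quantum error correction (AQEC) can be rounded to an encoder-decoder pair that is optimal up to $\operatorname{poly}(d_L,d_P)/\sqrt n$. They deduce this from a quantum de Finetti theorem with linear constraints, whose proof is entropic. We give a direct proof from the polarization identity and the Cauchy--Schwarz inequality. If one conditions on half of the copies, the rounding error is a difference of two sample averages, and permutation symmetry makes its summands orthogonal. The argument also proves the convergence of the hierarchy, removes the search over the number of measured copies, and improves the dependence on the dimensions.
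\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Finding the best encoder and decoder for a given noisy quantum channel is a bilinear optimization problem. See-saw iterations \cite{RW} produce codes, but do not say how far these are from optimal. The semi-definite programming (SDP) hierarchy of Berta, Borderi, Fawzi and Scholz \cite{BBFS} produces converging upper bounds, but its solutions are not codes. The inner bound theorem of Ko{\ss}mann {\it et al.}~\cite[Thm.~3.1]{KZFB} connects the two. One measures some of the $n$ copies in an SDP solution and takes the product of two conditional marginals. The result is a code, and its average fidelity is within $\operatorname{poly}(d_L,d_P)/\sqrt n$ of the upper bound.

The estimate in that theorem is imported from the constrained de Finetti theorem of \cite{BBFS}, which follows the method of Brand\~ao and Harrow \cite{BH}. The shortest account that we know is \cite[Sec.~3.1]{KZ}. One bounds a quantum mutual information, splits it by the chain rule, and selects a small term. Pinsker's inequality converts this term into a trace distance after measurement, and a distortion bound with quantum side information \cite{BBFS,JSFB} then undoes the measurement. The argument does not reveal which term is small, so the rounding scheme has to try every number of measured copies.

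Information-theoretic arguments also underlie the versions for non-local games \cite{ZKFB} and convex bodies \cite{ZKSP}. The standard symmetric subspace proof of the de Finetti theorem \cite{CKMR} avoids entropy, but its product states violate the constraints; see \cite{YBD} for an adaptation of such methods to channels. Among other recent works, \cite{Pla} uses tomography and the infinite de Finetti theorem to prove asymptotic completeness under more general constraints, and \cite{ZB} obtains rates for a stronger, two-sided hierarchy with partial transpose constraints.

\subsection{Overview of results}

We prove the inner bound theorem without any de Finetti theorem, entropy inequality or distortion bound.

\begin{itemize}
\item \textbf{A second-moment proof.} Measure all copies, but build the code from the first half of the outcomes only. Each outcome gives an estimate of the objective. The estimates from the first half have the SDP value as their mean, and those from the second half have the average fidelity of the code as their mean. The two halves of an exchangeable sample have nearly equal averages, so these two numbers are close (Theorem~\ref{thm:main}).

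\item \textbf{Explicit guarantees.} The code is always built from $m=\lfloor n/2\rfloor$ outcomes. The loss in fidelity is at most $4d_P^2/\sqrt m$, and the error in trace norm is at most $4d_Ld_P/\sqrt m$. Both bounds hold for every feasible point of the SDP, and their order in $n$ is optimal (Example~\ref{ex:majority}).
\end{itemize}

The ingredients have a long history. Conditioning on an informationally complete measurement goes back to K\"onig and Renner \cite{KR}, who also use outcome frequencies and linear inversion. The form of the rounded state and the check that it satisfies the constraints are those of \cite{BBFS,KZFB}. Single-outcome unbiased estimators are familiar from classical shadows \cite{HKP}. Comparing two half-samples by swapping their entries is the symmetrization device of Vapnik and Chervonenkis \cite{VC}, and second-moment comparisons of averages of exchangeable variables appear already in de Finetti's work \cite{dF}. What we add is the identity \eqref{eq:key}, which reduces the rounding error to such a comparison.

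Section~\ref{sec:aqec} fixes the notation. Section~\ref{sec:rounding} contains the theorem and its entire proof, and Section~\ref{sec:practical} compares the bounds with those of \cite{KZFB}. Appendix~\ref{app:general}, which the theorem does not need, treats arbitrary informationally complete measurements. The results of \cite{KZFB} on symmetry reduction are independent of the rounding theorem and are not discussed here.

\section{Approximate quantum error correction}\label{sec:aqec}

\subsection{Framework}

Let $L$ and $P$ be the logical and the physical system, of dimensions $d_L$ and $d_P$, with copies $\bar L$ and $\bar P$. We abbreviate
\[
A\coloneqq LP,\qquad B\coloneqq\bar L\bar P,\qquad d\coloneqq d_Ld_P,
\]
and write $\|\cdot\|_p$ for the Schatten norms and $\Phi$ for the maximally entangled state. For a noisy channel $\mathcal N$ on $P$, set
\[
C\coloneqq\Phi_{L\bar L}\otimes(\mathcal N\otimes\operatorname{id}_{\bar P})(\Phi_{P\bar P}),
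\qquad
f(\tau_{AB})\coloneqq d_P^2\tr[C\tau_{AB}].
\]
Thus $C$ is the Choi state of $\operatorname{id}_L\otimes\mathcal N$, and $\tr_A C=\one_B/d$. By a \emph{code} we mean a product of states $\alpha_A\otimes\beta_B$ with
\begin{equation}\label{eq:code}
\tr_L\alpha=\frac{\one_P}{d_P},\qquad \tr_{\bar P}\beta=\frac{\one_{\bar L}}{d_L}.
\end{equation}
These conditions say that $\alpha^T$ and $\beta^T$ are the Choi states of a decoder $\mathcal D$ and an encoder $\mathcal E$, and $f(\alpha\otimes\beta)$ is then the entanglement fidelity of $\mathcal D\circ\mathcal N\circ\mathcal E$ \cite{RW,BBFS}. With $\Sigma_{\operatorname{prod}}$ the convex hull of all codes, the channel fidelity is
\[
F(\mathcal N,d_L)=\max\{f(\sigma)\mid\sigma\in\Sigma_{\operatorname{prod}}\}.
\]

\subsection{The outer hierarchy}

An operator $\rho$ on $AB_1\cdots B_n$ is \emph{feasible at level $n$} if
\begin{enumerate}
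\item[(i)] $\rho$ is a state,
\item[(ii)] $\rho$ is invariant under permutations of $B_1,\dots,B_n$,
\item[(iii)] $\tr_L\rho=\frac{\one_P}{d_P}\otimes\rho_{B_1\cdots B_n}$,
\item[(iv)] $\tr_{\bar P_n}\rho_{B_1\cdots B_n}=\rho_{B_1\cdots B_{n-1}}\otimes\frac{\one_{\bar L_n}}{d_L}$.
\end{enumerate}
All marginals $\rho_{AB_i}$ coincide, and we call them $\rho_{AB}$. The value $\SDP_n^\star$ is the maximum of $f(\rho_{AB})$ over feasible $\rho$. Every code $\alpha\otimes\beta$ has the feasible extension $\alpha\otimes\beta^{\otimes n}$, so $F(\mathcal N,d_L)\le\SDP_n^\star$.

\section{Inner bounds}

\subsection{Rounding with half of the copies}\label{sec:rounding}

Fix an orthonormal basis $\ket1,\dots,\ket d$ of $B$. For $y=(j,k,\omega)$ with $1\le j,k\le d$ and $\omega\in\{\pm1,\pm\mathrm i\}$, let
\[
M_y\coloneqq\frac1{8d}\bigl(\ket j+\omega\ket k\bigr)\bigl(\bra j+\bar\omega\bra k\bigr)\succeq0 .
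\]
Since $\sum_\omega\omega=\sum_\omega\omega^2=0$, we have for all $j,k$, equal or not,
\begin{equation}\label{eq:polar}
\sum_\omega M_{(j,k,\omega)}=\frac{\ket j\bra j+\ket k\bra k}{2d},
\qquad
\sum_\omega\omega\,M_{(j,k,\omega)}=\frac{\ket j\bra k}{2d}.
\end{equation}
The first equation shows that $\{M_y\}$ is a measurement. The second is the polarization identity.

Let $\rho$ be feasible at level $n\ge2$ and put $m\coloneqq\lfloor n/2\rfloor$. Measure each of $B_1,\dots,B_m$ with $\{M_y\}$. For an outcome string $z=(z_1,\dots,z_m)$ of probability $p(z)>0$, let $\alpha_z$ and $\beta_z$ be the conditional states of $A$ and of $B_n$. That is, with $M_z\coloneqq M_{z_1}\otimes\dots\otimes M_{z_m}$ acting on $B_1\cdots B_m$,
\[
p(z)\,\alpha_z=\tr_{B_1\cdots B_n}[M_z\rho],\qquad
p(z)\,\beta_z=\tr_{AB_1\cdots B_{n-1}}[M_z\rho].
\]
The rounded state is $\sigma\coloneqq\sum_zp(z)\,\alpha_z\otimes\beta_z$.

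\begin{theorem}[Inner bounds]\label{thm:main}
Each $\alpha_z\otimes\beta_z$ is a code, so that $\sigma\in\Sigma_{\operatorname{prod}}$, and
\begin{equation}\label{eq:bounds}
\|\rho_{AB}-\sigma\|_1\le\frac{4d_Ld_P}{\sqrt m},
\qquad
|f(\rho_{AB})-f(\sigma)|\le\varepsilon_n\coloneqq4d_P^2\sqrt{\frac{\|C\|_\infty}{m}}\le\frac{7d_P^2}{\sqrt n}.
\end{equation}
In particular, if $\rho$ is an optimizer at level $n$, then
\begin{equation}\label{eq:sandwich}
\SDP_n^\star-\varepsilon_n\le f(\sigma)\le\max_zf(\alpha_z\otimes\beta_z)\le F(\mathcal N,d_L)\le\SDP_n^\star .
\end{equation}
\end{theorem}

\begin{proof}
\emph{The constraints.} Multiply (iii) and (iv) by $M_z$, which does not act on $A$ or $B_n$, and trace out everything except $P$ and $\bar L_n$, respectively. This gives \eqref{eq:code} for $\alpha_z$ and $\beta_z$.

\smallskip
\emph{The rounding error.} Let $T=\sum_{j,k}T_{jk}\otimes\ket j\bra k$ be a hermitian operator on $AB$. By \eqref{eq:polar},
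\begin{equation}\label{eq:expand}
T=\sum_yT_y\otimes M_y,\qquad\text{where}\quad T_{(j,k,\omega)}\coloneqq2d\,\omega\,T_{jk}.
\end{equation}
For the analysis, measure all $n$ copies of $B$. By (ii), the joint law of the outcomes $Z_1,\dots,Z_n$ is permutation invariant. Write $Z\coloneqq(Z_1,\dots,Z_m)$ and let $1\le i\le m$. Summing over the outcomes other than the $i$-th gives
\[
\E\tr[\alpha_ZT_{Z_i}]=\sum_z\tr[(T_{z_i}\otimes M_z)\rho]=\sum_y\tr[(T_y\otimes M_y)\rho_{AB_i}]=\tr[T\rho_{AB}].
\]
On the other hand, given $Z$, the copy $B_{m+i}$ is in the state $\beta_Z$ by (ii). Hence
\[
\E\tr[\alpha_ZT_{Z_{m+i}}]=\E\sum_y\tr[\alpha_ZT_y]\tr[\beta_ZM_y]=\tr[T\sigma].
\]
Subtracting and averaging over $i$, we obtain
\begin{equation}\label{eq:key}
\tr[T(\rho_{AB}-\sigma)]=\frac1m\,\E\tr\Bigl[\alpha_Z\sum_{i=1}^mY_i\Bigr],
\qquad Y_i\coloneqq T_{Z_i}-T_{Z_{m+i}}.
\end{equation}

\smallskip
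\emph{The second moment.} Swapping $Z_i$ and $Z_{m+i}$ preserves the joint law, changes the sign of $Y_i$, and fixes $Y_l$ for $l\ne i$. Therefore $\E\tr[Y_i^\dagger Y_l]=0$ for $l\neq i$. Since $\|\alpha_Z\|_2\le1$, the Cauchy--Schwarz inequality turns \eqref{eq:key} into
\begin{equation}\label{eq:cs}
\bigl|\tr[T(\rho_{AB}-\sigma)]\bigr|^2
\le\frac1{m^2}\,\E\Bigl\|\sum_{i=1}^mY_i\Bigr\|_2^2
=\frac1m\,\E\|Y_1\|_2^2
\le\frac4m\,\E\|T_{Z_1}\|_2^2 .
\end{equation}
With $r_j\coloneqq\bra j\rho_B\ket j$, the first equation in \eqref{eq:polar} and $T_{kj}=T_{jk}^\dagger$ give
\[
\E\|T_{Z_1}\|_2^2=\sum_{j,k}\frac{r_j+r_k}{2d}\,4d^2\,\|T_{jk}\|_2^2
=4d\sum_jr_j\bra j\tr_A[T^2]\ket j
\le4d\,\bigl\|\tr_A[T^2]\bigr\|_\infty .
\]
For the first bound in \eqref{eq:bounds}, choose a hermitian unitary $T$ with $\tr[T(\rho_{AB}-\sigma)]=\|\rho_{AB}-\sigma\|_1$; then $\tr_A[T^2]=d\,\one_B$. For the second, choose $T=C$; then $\tr_A[C^2]\preceq\|C\|_\infty\tr_AC=\|C\|_\infty\one_B/d$. Finally, $\|C\|_\infty\le1$ and $m\ge n/3$, and \eqref{eq:sandwich} follows because $\sigma$ is a mixture of the codes $\alpha_z\otimes\beta_z$.
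\end{proof}

The chain \eqref{eq:sandwich} contains both the inner bound theorem \cite[Thm.~3.1]{KZFB} and the convergence rate of the outer hierarchy \cite[Prop.~2.1(a)]{KZFB}, which is due to \cite{BBFS}. At level $n=1$ the guarantee is trivial, because $\rho_A\otimes\rho_B$ is a code and $0\le f\le d_P^2$ on states.

\subsection{Practical considerations}\label{sec:practical}

The bounds \eqref{eq:bounds} use only the feasibility of $\rho$. They therefore apply to suboptimal solutions, and to programs with additional symmetry, non-signaling or partial transpose constraints.

When $d_L<d_P$, they can be improved further. Averaging $\alpha_z$ over the $d_L^2$ Weyl unitaries on $L$ gives $\one_A/d$, by \eqref{eq:code}. One term of this average is $\alpha_z/d_L^2$, so
\begin{equation}\label{eq:flat}
\alpha_z\preceq\frac{d_L^2}{d}\,\one_A=\frac{d_L}{d_P}\,\one_A .
\end{equation}
Using $\|\alpha_Z\|_2^2\le d_L/d_P$ in \eqref{eq:cs} multiplies both bounds in \eqref{eq:bounds} by $\sqrt{d_L/d_P}$.

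The statement in \cite{KZFB} leaves the polynomial unspecified. Its proof takes a measurement $\{M_y\}$ with distortion $c$, meaning that
\begin{equation}\label{eq:distortion}
\|\zeta\|_1\le c\sum_y\bigl\|\tr_B[(\one_A\otimes M_y)\zeta]\bigr\|_1
\qquad\text{for all hermitian $\zeta$ on $AB$}.
\end{equation}
It arrives at the trace norm error $\delta_n\coloneqq c\sqrt{2\ln(2)\ln(d)/n}$ and the fidelity loss $d^2\|C\|_\infty\delta_n$. Inserting the swap operator in \eqref{eq:distortion} shows that $c\ge d$. Moreover, $\|C\|_\infty\ge d_P^{-2}$, since $C$ has rank at most $d_P^2$. For $d_L\ge2$ and every such measurement, it follows that
\[
\varepsilon_n\le\frac{7d_P^3\|C\|_\infty}{\sqrt n}\le\frac78\,\frac{d^3\|C\|_\infty}{\sqrt n}<d^2\|C\|_\infty\delta_n .
\]
Thus Theorem~\ref{thm:main} also meets the explicit fidelity guarantee of \cite{KZFB}. Its trace norm bound saves the factor $\sqrt{\ln d}$, at the price of a larger numerical constant.

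The rounding does not require an informationally complete measurement. Up to and including \eqref{eq:cs}, the proof works for any measurement and any expansion $T=\sum_yT_y\otimes M_y$. So whenever the objective can be written as $C=\sum_yC_y\otimes M_y$, the loss in fidelity is at most $2d_P^2\max_y\|C_y\|_2/\sqrt m$. This gives a guarantee for a class of the problem-adapted measurements proposed in \cite[Sec.~3.2]{KZFB}.

Lastly, no rounding scheme for the hierarchy (i)--(iv) can satisfy \eqref{eq:sandwich} with a better order in $n$.

\begin{example}\label{ex:majority}
Let $d_L=2$ and let $\mathcal N$ be completely depolarizing. Then $f(\tau)=\tr[\Phi_{L\bar L}\tau_{L\bar L}]$, which equals $1/4$ on every code. For $n=2k+1$, prepare $\bar L_1,\dots,\bar L_n$ in independent, uniformly random basis states $x_1,\dots,x_n\in\{0,1\}$. Prepare $L$ in their majority value and all physical systems in the maximally mixed state. This state satisfies (i)--(iv), and its value is $\frac12\Pr[x_1=\operatorname{maj}(x)]$. The event in question is certain if the other $2k$ bits are tied, and has probability $1/2$ otherwise. Hence
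\[
\SDP_n^\star-F(\mathcal N,2)\ge\frac14\binom{2k}{k}4^{-k}\ge\frac1{4\sqrt{2n}} .
\]
\end{example}

\appendix

\section{General informationally complete measurements}\label{app:general}

If the measurement is prescribed and only its distortion is known, the identity \eqref{eq:key} still gives the estimate $\delta_n$ of \cite{KZFB} up to an absolute constant, again with $m=\lfloor n/2\rfloor$. It suffices to apply the swap to all moments, as in the usual proof of Khintchine's inequality.

\begin{proposition}
Construct $\sigma$ as in Section~\ref{sec:rounding} from any measurement with finitely many outcomes that satisfies \eqref{eq:distortion}. Then $\sigma\in\Sigma_{\operatorname{prod}}$ and, with $K\coloneqq\min\{d,d_L^2\}$,
\[
\|\rho_{AB}-\sigma\|_1\le2c\sqrt{\frac{2\ln K}{m}} .
\]
\end{proposition}

\begin{proof}
The constraints are checked as before. Put $\zeta\coloneqq\rho_{AB}-\sigma$ and $\zeta_y\coloneqq\tr_B[(\one_A\otimes M_y)\zeta]$. Choose hermitian unitaries $T_y$ with $\tr[T_y\zeta_y]=\|\zeta_y\|_1$, and let $T\coloneqq\sum_yT_y\otimes M_y$. With $S\coloneqq\sum_{i=1}^mY_i$, equations \eqref{eq:distortion} and \eqref{eq:key} give
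\[
\|\zeta\|_1\le c\tr[T\zeta]=\frac cm\,\E\tr[\alpha_ZS].
\]
Expand $S^k$ into words in the hermitian operators $Y_i$. A word in which some $Y_i$ occurs an odd number of times has mean zero, by swapping $Z_i$ and $Z_{m+i}$. Every other word has a trace of modulus at most $2^kd$, since $\|Y_i\|_\infty\le2$. The number of these other words is $\E(s_1+\dots+s_m)^k$ for independent uniform signs $s_i$. Summing the exponential series, we get for $t>0$
\[
\E\tr e^{tS}\le d\,\E\,e^{2t(s_1+\dots+s_m)}=d\cosh(2t)^m\le d\,e^{2mt^2}.
\]
By \eqref{eq:flat} and $\alpha_Z\preceq\one_A$, we have $\alpha_Z\preceq(K/d)\one_A$. Jensen's inequality therefore yields
\[
e^{t\,\E\tr[\alpha_ZS]}\le\E\tr[\alpha_Ze^{tS}]\le K e^{2mt^2}.
\]
Hence $\E\tr[\alpha_ZS]\le\inf_{t>0}\bigl(t^{-1}\ln K+2mt\bigr)=2\sqrt{2m\ln K}$, which proves the claim.
\end{proof}

\end{document}
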